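\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Optimal Worst-Case Robust Estimation for\\ Every Convex Inverse Problem via Jittering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An estimator for an inverse problem is worst-case robust if it stays accurate when an adversary, who sees the signal and the noise, adds an $\ell_2$-bounded perturbation to the measurement. The smallest achievable robust risk has been understood only for special signal models. In this paper, we characterize it for every linear forward operator and every convex signal class, among all estimators. Let $a$ be the minimax risk under Gaussian noise alone and $b$ the minimax risk under the perturbation alone. We show that the minimax robust risk lies between $\max(a,b)$ and $(a^{1/3}+5b^{1/3})^3$, and is asymptotic to $\max(a,b)$ when either term dominates. The exponent $1/3$ is optimal, and convexity cannot be dropped. The result follows from a guarantee for jittering, that is, for adding Gaussian noise: the jittering risk of any estimator, however unstable, is attainable as a robust risk at every signal, at an additive cost proportional to $b$. For star-shaped classes, such as sparse or low-rank signals, we show that the minimax robust risk equals, up to a universal constant, the standard risk plus the robust risk of the hardest single linear functional. One estimator attains this for all perturbation levels at once.
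\end{abstract}

\section{Introduction}

Reconstruction methods are usually designed for one of two kinds of measurement error. Statistical methods, including neural networks trained on noisy examples, are designed for random noise. Optimal recovery methods are designed for bounded errors chosen by an adversary. Studies of the sensitivity of trained networks~\cite{Antun,Genzel} have drawn attention to the setting in which both errors are present.

Krainovic, Soltanolkotabi, and Heckel~\cite{KSH} asked which estimator is optimal in this setting, and whether it can be obtained by jittering instead of adversarial training. They answered both questions for denoising a Gaussian signal in a high-dimensional subspace with a symmetric linear estimator. For other forward operators they conjectured the optimal linear estimator, and found that the minimizer of the jittering risk can be suboptimal. This leaves open what robustness costs, and what jittering can contribute, for general operators, general signal models, and nonlinear estimators.

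In this work, we answer these questions in the minimax sense. A signal $x$ from a known class $K\subseteq\reals^n$ is observed through $y=Ax+\sigma z$, where $A\in\reals^{m\times n}$ and $z\sim\Normal(0,I)$. The robust risk and the jittering risk of an estimator $f\colon\reals^m\to\reals^n$ at $x$ are
\begin{align}
R_\epsilon(f,x)&=\E_z\sup_{\norm e_2\le\epsilon}\norm{f(Ax+\sigma z+e)-x}^2,\label{eq:robust}\\
J_{\sigma_w}(f,x)&=\E_{z,w}\norm{f(Ax+\sigma z+\sigma_w w)-x}^2,\label{eq:jitter}
\end{align}
with $w\sim\Normal(0,I)$ independent of $z$. Averaging over $x$ gives the risks studied in~\cite{KSH}. The optimal robust risk of the class is
\[
R^*(\sigma,\epsilon)=\inf_f\sup_{x\in K}R_\epsilon(f,x).
\]
Its two boundary values are classical: $R^*(\sigma,0)$ is the statistical minimax risk, and $R^*(0,\epsilon)$ is the squared error of optimal recovery. Neither theory directly covers the interior. The noise has norm about $\sigma\sqrt m$, so treating it as a perturbation is wasteful. Conversely, a perturbation with $\epsilon\gg\sigma$ can move the measurement into a set of negligible probability, where a statistical guarantee says nothing.

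\paragraph{Results for convex signal classes.}
We prove that, for every convex $K$ and every $A$,
\begin{equation}\label{eq:law}
\max\{R^*(\sigma,0),R^*(0,\epsilon)\}\le R^*(\sigma,\epsilon)\le\left(R^*(\sigma,0)^{1/3}+5R^*(0,\epsilon)^{1/3}\right)^3.
\end{equation}
There is no dependence on the dimensions or on the conditioning of $A$. The lower bound is asymptotically exact when either error source dominates (Theorem~\ref{thm:main}). The reason is a statement that holds signal by signal: for every $f$ there is an estimator $F$ whose robust risk is at most the jittering risk of $f$ plus a multiple of $R^*(0,\epsilon)$ (Theorem~\ref{thm:pointwise}).

\paragraph{Results beyond convex classes.}
Without convexity, the two errors together can be polynomially more harmful than either alone. We show that for every star-shaped class this interaction is already visible in one dimension: up to a universal constant, $R^*(\sigma,\epsilon)$ is the standard minimax risk plus the robust risk of estimating the hardest functional $\ip\theta x$ (Theorem~\ref{thm:star}). The estimator reconstructs many jittered copies of the measurement and selects one of the results. For convex classes, all its components can be obtained by minimizing jittering risks, at two different noise levels.

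Our results concern population risks for a known class. We do not claim that the estimators are computationally efficient.

\section{Related work}

\paragraph{Robust estimation in specific models.}
The closest work is~\cite{KSH}, from which we take the two risks and the question. Nguyen et al.~\cite{Nguyen} study Wasserstein-robust estimation around a Gaussian model, where affine estimators are optimal. Van Maarschalkerwaart et al.~\cite{Maars} bound a distributionally robust reconstruction risk through the Lipschitz constant of the estimator. Chao and Dobriban~\cite{Chao} show, for unconstrained location estimation and linear prediction with moment-bounded noise, that a joint perturbation of size $\epsilon$ adds exactly $\epsilon$ to the root minimax risk. Proposition~\ref{prop:exponent} shows that root risks are not even subadditive over general convex classes.

\paragraph{Optimal recovery and statistical estimation.}
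The noise-free risk is determined by a modulus of continuity~\cite{MR,Gottschling}. Donoho~\cite{Donoho} showed that, for one linear functional over a convex class, the same modulus determines the risk under Gaussian noise. For the whole signal, Juditsky and Nemirovski~\cite{JN} show that linear estimators are optimal up to logarithmic factors over spectratopes, for random and for bounded noise. Over other convex classes, linear estimators and least squares can both be far from optimal~\cite{JN2}. Our proofs do not require knowing the value of $R^*(\sigma,0)$ or the form of an estimator that attains it.

\paragraph{Randomized smoothing.}
Averaging a method over Gaussian noise certifies robustness~\cite{Cohen}, also for vector-valued outputs~\cite{Kumar}. To certify radius $\epsilon$ in this way, the noise needs standard deviation of order $\epsilon$ in every coordinate. For denoising in a $d$-dimensional subspace, the resulting bound is of order $d(\sigma^2+\epsilon^2)$, whereas~\eqref{eq:law} gives the correct order $d\sigma^2+\epsilon^2$.

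\paragraph{Corrupted samples.}
In mean estimation with corrupted samples, the risk often splits into a term involving the trace of the covariance and a corruption term involving only its largest eigenvalue~\cite{LM,Hammami}. Theorem~\ref{thm:star} gives an analogous split for inverse problems under $\ell_2$-perturbations.

\paragraph{Proof techniques.}
We use the I-MMSE identity~\cite{GSV} to choose a noise level at which side information has little effect. This idea comes from pinning arguments~\cite{Montanari} and their Gaussian versions~\cite{EAM}. The proof of Theorem~\ref{thm:star} uses the standard splitting of a Gaussian measurement into two independent ones (see, e.g.,~\cite{Pang}), minimum distance selection~\cite{Yatracos,MS}, the majority-ball step of center smoothing~\cite{Kumar}, and Lepski's method~\cite{Lepski}.

\section{Theory for robust reconstruction of a signal lying in a general class}

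We first treat convex classes, and then identify what replaces $R^*(0,\epsilon)$ when the class is only star-shaped. All proofs are in the appendix.

\subsection{Problem setup}

The class $K$ is nonempty and need not be closed or bounded. It is star-shaped if it has a point $x_0$ such that the segment from $x_0$ to each $x\in K$ lies in $K$. Convex sets, sparse vectors, low-rank matrices, and ranges of bias-free ReLU networks are star-shaped. The matrix $A$ is arbitrary.

Estimators are Borel maps and may depend on $K$, $A$, and $\sigma$. The supremum in~\eqref{eq:robust} is then universally measurable. Risks may be infinite. Perturbations are always measured in the Euclidean norm $\norm\cdot_2$. The error norm $\norm\cdot$ is Euclidean unless we say otherwise. We write $\asymp$ for equality up to universal constant factors.

The modulus of continuity of the problem is
\[
\omega(t)=\sup\{\norm{x-x'}: x,x'\in K,\ \norm{A(x-x')}_2\le t\}.
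\]
Two measurements at distance $2\epsilon$ can be perturbed to the same point, so $R^*(0,\epsilon)\ge\omega(2\epsilon)^2/4$. It is classical that this bound is tight up to a factor of four~\cite{MR}.

\subsection{Convex signal classes}

For $0<\beta<1$, define
\[
\kappa(\beta)=1+\frac{10\sqrt\beta}{1-\beta}.
\]

\begin{theorem}\label{thm:main}
Let $K$ be convex, let $\sigma,\epsilon>0$, and set $a=R^*(\sigma,0)$ and $b=R^*(0,\epsilon)$. Then
\begin{equation}\label{eq:main}
\max(a,b)\le R^*(\sigma,\epsilon)\le\inf_{0<\beta<1}\left\{\frac a{\beta^2}+\kappa(\beta)^2b\right\}.
\end{equation}
In particular,
\[
R^*(\sigma,\epsilon)\le36(a+b)\qquad\text{and}\qquad R^*(\sigma,\epsilon)^{1/3}\le a^{1/3}+5b^{1/3},
\]
and $R^*(\sigma,\epsilon)/\max(a,b)\to1$ along every sequence of problems with $a/b\to0$ or $a/b\to\infty$. For an arbitrary error norm, $\max(a,b)\le R^*(\sigma,\epsilon)\le288(a+b)$.
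\end{theorem}

As an example, let $K$ be a subspace on which $A$ has singular values $\lambda_1\ge\dots\ge\lambda_d>0$. Then $a=\sigma^2\sum_i\lambda_i^{-2}$ and $b=\epsilon^2\lambda_d^{-2}$. The noise is paid for in every direction, and the perturbation only in the worst one. The theorem says that this picture remains correct for total variation balls, nuclear norm balls, shape constraints, and all other convex classes.

The theorem also locates the point at which robustness starts to cost accuracy. As long as $b=o(a)$, the perturbation changes neither the minimax rate nor its leading constant. Once $a=o(b)$, the Gaussian noise is irrelevant in the same sense.

Finally, the lower bound in~\eqref{eq:main} holds even if the adversary must fix $e$ before the noise is drawn. Seeing the noise is therefore worth at most a constant factor to the adversary.

\subsubsection{Robust estimators via jittering}

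The upper bound follows from a stronger result, which compares estimators at each signal.

\begin{theorem}\label{thm:pointwise}
Let $K$ be convex, let $\sigma,\sigma_w,\epsilon>0$, and set $\beta=\sigma/\sqrt{\sigma^2+\sigma_w^2}$. For every estimator $f$ there is an estimator $F$ such that
\begin{equation}\label{eq:pointwise}
R_\epsilon(F,x)\le J_{\sigma_w}(f,x)+\kappa(\beta)^2R^*(0,\epsilon)\qquad\text{for all }x\in K.
\end{equation}
For an arbitrary error norm, the same holds with right-hand side $8J_{\sigma_w}(f,x)+2\kappa(\beta)^2R^*(0,\epsilon)$.
\end{theorem}

Nothing is assumed about the stability of $f$, and $\sigma_w$ need not grow with $\epsilon$. Since~\eqref{eq:pointwise} can be averaged over any distribution on $K$, it also applies to the average risks of~\cite{KSH}. For instance, $f$ may be a network that is accurate only on a small, nonconvex set of images inside $K$. The estimator $F$ inherits that accuracy, and $K$ enters only through the second term.

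The proof fixes a signal distribution and an attack, which is allowed by the minimax theorem. Suppose that we were also told a jittered copy $T$ of the perturbation. Subtracting $T$ from the measurement removes the attack and leaves Gaussian noise, so the jittering risk of $f$ becomes attainable. The hint $T$ carries only $O(\epsilon^2/\sigma_w^2)$ nats of information. We show that, after the measurement is jittered at a suitable level, the hint moves the posterior mean of $Ax$ by only $O(\epsilon)$, for fixed $\beta$. By convexity the posterior mean of $x$ lies in $K$. Estimating it without the hint is thus a noise-free recovery problem.

\subsection{Star-shaped signal classes}

In this subsection the error norm is arbitrary, with dual norm $\norm\cdot_*$. The robust risk of the hardest linear functional is
\[
L^*(\sigma,\epsilon)=\sup_{\norm\theta_*\le1}\ \inf_{g\colon\reals^m\to\reals}\ \sup_{x\in K}\ \E\sup_{\norm e_2\le\epsilon}\big(g(Ax+\sigma z+e)-\ip\theta x\big)^2.
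\]
Here $\theta$ is fixed before the noise is drawn, and the scalar estimator may depend on $\theta$.

\begin{theorem}\label{thm:star}
There is a universal constant $C$ with the following property. Let $K$ be star-shaped, let $\sigma>0$, and set $\Psi(\epsilon)=R^*(\sigma,0)+L^*(\sigma,\epsilon)$. Then there is a single estimator $F$ such that, for all $\epsilon\ge0$,
\[
\tfrac12\Psi(\epsilon)\le R^*(\sigma,\epsilon)\le\sup_{x\in K}R_\epsilon(F,x)\le C\,\Psi(\epsilon).
\]
\end{theorem}

Thus, whenever robust reconstruction is much harder than standard reconstruction, a single number $\ip\theta x$ is already that hard to estimate robustly.

For a fixed $\epsilon\ge\sigma$, the construction applies a non-robust estimator to about $\exp(\epsilon^2/\sigma^2)$ jittered copies of the measurement. Whatever the attack, one of the outputs is likely to be accurate. Scalar estimators then compare the outputs in pairs. By Gaussian isoperimetry, a scalar estimator that is robust at a larger multiple of $\epsilon$ fails so rarely that all comparisons succeed together.

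\subsubsection{Two jittering levels suffice for convex classes}

For convex classes, the scalar estimators can also be obtained by jittering.

\begin{corollary}\label{cor:two}
For every convex $K$, every error norm, and all $\sigma>0$ and $\epsilon\ge0$,
\[
R^*(\sigma,\epsilon)\asymp R^*(\sigma,0)+L^*\big(\sqrt{\sigma^2+\epsilon^2},\,0\big).
\]
\end{corollary}

No adversary appears on the right-hand side. The first term is, up to a constant, the optimal jittering risk for the signal at $\sigma_w\asymp\sigma$. The second is the optimal jittering risk for a functional at $\sigma_w=\epsilon$. The proof assembles near-minimizers of these risks into an estimator that is minimax robust up to a constant. So although a single jittering level can be suboptimal beyond denoising~\cite{KSH}, two levels and a selection step give the optimal rate for every operator.

\subsubsection{Robustness accuracy trade-off}

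The estimator in Theorem~\ref{thm:star} does not depend on $\epsilon$, and its guarantee includes $\epsilon=0$. Over any star-shaped class, the trade-off between minimax accuracy and minimax robustness is therefore at most a constant factor. This is consistent with the trade-off found in~\cite{KSH}, which concerns exact optimality for one signal distribution.

\section{Examples}

Two examples show the limits of Theorem~\ref{thm:main}.

\paragraph{The cube root is optimal.}
For a fixed linear estimator, the triangle inequality bounds the root robust risk by the root standard risk plus a term linear in $\epsilon$. One might therefore expect square roots in~\eqref{eq:law}. This fails even for denoising.

\begin{proposition}\label{prop:exponent}
For every $\gamma\in(0,1/2)$ there are a compact convex $K$ and $\sigma,\epsilon>0$ such that, with $A=I$,
\[
R^*(\sigma,0)\le1,\qquad R^*(0,\epsilon)\le\gamma^3,\qquad R^*(\sigma,\epsilon)\ge1+\gamma/7.
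\]
\end{proposition}

Letting $\gamma\to0$ shows that no inequality $R^*(\sigma,\epsilon)^p\le R^*(\sigma,0)^p+C R^*(0,\epsilon)^p$ with $p>1/3$ holds for all convex classes, whatever the constant $C$.

\paragraph{Convexity cannot be dropped.}
Over a nonconvex class, an estimator may have to read information off the energy of the measurement. An adversary who sees the noise can change this energy cheaply.

\begin{proposition}\label{prop:cone}
Let $K=\{(u,m^{1/4}\norm u_2):u\in\reals^m\}$, let $A(u,t)=u$, and let $\sigma=1$ and $\epsilon=m^{1/4}$. For all large $m$,
\[
R^*(\sigma,0)\le7m,\qquad R^*(0,\epsilon)\le2m,\qquad R^*(\sigma,\epsilon)\ge m^{5/4}/40.
\]
\end{proposition}

This class is star-shaped, so $L^*(\sigma,\epsilon)$ in Theorem~\ref{thm:star} cannot be replaced by $R^*(0,\epsilon)$.

\section{Conclusion}

For every convex linear inverse problem, the optimal robust risk is determined up to a universal constant by the statistical minimax risk and the error of optimal recovery. It is determined asymptotically exactly when one of them dominates. For star-shaped classes, the additional cost of robustness is that of one linear functional. In both cases, jittering turns a guarantee under random noise into a guarantee under attack. We have not determined the best constant in place of $5$ in~\eqref{eq:law}, nor the classes for which these bounds can be attained efficiently.

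\appendix

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:pointwise}}

We first bound the effect of the hint, then treat a fixed signal distribution and attack, and then pass to all signals and attacks. Throughout, $\tau=\sqrt{\sigma^2+\sigma_w^2}$ and $\beta=\sigma/\tau$. For a random vector $V$, write $\norm V_{L^2}=(\E\norm V_2^2)^{1/2}$.

\subsection{The effect of a jittered copy of the perturbation}

We use two standard facts. The first is the I-MMSE identity~\cite{GSV}. If $\E\norm Y_2^2<\infty$ and $S_h=Y+\sqrt h\,W$, with $W\sim\Normal(0,I)$ independent of $Y$, then for $0<h_0<h_1$,
\begin{equation}\label{eq:immse}
I(Y;S_{h_0})-I(Y;S_{h_1})=\int_{h_0}^{h_1}\norm{Y-\E[Y\mid S_h]}_{L^2}^2\,\frac{dh}{2h^2}.
\end{equation}
The second is that a distribution $Q$ with mean $\mu$ satisfies
\begin{equation}\label{eq:mean}
\norm\mu_2^2\le2s^2\,\KL\big(Q\,\|\,\Normal(0,s^2I)\big).
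\end{equation}
This is the Donsker--Varadhan inequality for the test function $\ip\mu\cdot/s^2$.

\begin{lemma}\label{lem:key}
Let $(X,Z,e)$ be jointly distributed, where $X$ takes finitely many values, $Z\sim\Normal(0,I)$ is independent of $X$, and $\norm e_2\le\epsilon$ almost surely. Let $Y=AX+\sigma Z+e$. On an extended probability space there are random vectors $S,T,\Delta$ and a Borel map $v$ such that:
\begin{enumerate}
\item[(a)] $S=Y+B$, where $B$ is Gaussian and independent of $(X,Z,e)$;
\item[(b)] $S-T-AX$ is independent of $X$ and has law $\Normal(0,s^2I)$ for some $s\le\tau$;
\item[(c)] $\norm{A\,\E[X\mid S,T]-v(S)}_2\le\epsilon+\norm\Delta_2$ almost surely, and $\norm\Delta_{L^2}\le4.9\,\epsilon\sqrt\beta/(1-\beta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set $\alpha=\sigma(\tau-\sigma)$ and $\nu^2=\alpha/(2\beta)=\tau(\tau-\sigma)/2$. For $h\in[\alpha,3\alpha/2]$, let $B_1,B_2\sim\Normal(0,\frac h2I)$ and $G\sim\Normal(0,I)$ be independent of each other and of $(X,Z,e)$. Define
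\[
B=B_1+B_2,\qquad S=S_h=Y+B,\qquad T=e+\nu G.
\]
Then (a) holds. Property (b) holds because $S-T-AX=\sigma Z+B-\nu G$ and
\[
h+\nu^2\le(\tau-\sigma)(3\sigma+\tau)/2\le\tau^2-\sigma^2.
\]
We choose $h$ below so that (c) holds.

\emph{Decomposition.} Let $t=\sigma^2+h$ and $\zeta=\sigma Z-(2\sigma^2/h)B_1$. Exchanging $B_1$ and $B_2$ does not change $(S,T)$, so $\E[B_1\mid S,T]=\frac12\E[B\mid S,T]$. Taking conditional expectations in $AX=S-B-\sigma Z-e$ gives
\[
A\,\E[X\mid S,T]=S-\frac th\E[B\mid S,T]-\E[\zeta\mid S,T]-\E[e\mid S,T].
\]
Define $v(S)=S-\frac th\E[B\mid S]$ and $D_h=\E[Y\mid S,T]-\E[Y\mid S]$. Since $B=S-Y$,
\[
A\,\E[X\mid S,T]-v(S)=-\E[e\mid S,T]+\Delta,\qquad \Delta=\frac thD_h-\E[\zeta\mid S,T].
\]
As $\norm{\E[e\mid S,T]}_2\le\epsilon$, it remains to bound the two terms of $\Delta$.

\emph{First term.} Given $Y$, the vectors $S_h$ and $T$ are independent. Hence $I(Y;S_h)-I(Y;S_h\mid T)=I(T;S_h)$. Apply~\eqref{eq:immse} to the law of $Y$ and to its conditional law given $T$, average over $T$, and subtract. By orthogonality, the two mean squared errors differ by $\norm{D_h}_{L^2}^2$. Therefore
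\[
\int_\alpha^{3\alpha/2}\norm{D_h}_{L^2}^2\,\frac{dh}{h^2}=2I(T;S_\alpha)-2I(T;S_{3\alpha/2})\le2I(T;e)\le\frac{\epsilon^2}{\nu^2}.
\]
Here we used data processing and $I(T;e)\le\E\,\KL(\Normal(e,\nu^2I)\,\|\,\Normal(0,\nu^2I))$. Moreover,
\[
\int_\alpha^{3\alpha/2}\frac{dh}{t^2}=\frac{\alpha}{(\sigma\tau)^2(3-\beta)}\qquad\text{and}\qquad\alpha=\sigma\tau(1-\beta).
\]
Comparing the two integrals, there is an $h\in[\alpha,3\alpha/2]$ with
\begin{equation}\label{eq:first}
\frac{t^2}{h^2}\norm{D_h}_{L^2}^2\le\frac{\epsilon^2(\sigma\tau)^2(3-\beta)}{\nu^2\alpha}=\frac{\beta(6-2\beta)}{(1-\beta)^2}\,\epsilon^2.
\end{equation}
We fix this $h$.

\emph{Second term.} Let $P$ be the law of $(\zeta,S,T)$ and $P_0$ the law of $(\zeta,S-e,T-e)$. Given $(X,Z,e,B_1)$, the vector $\zeta$ is fixed, and the two laws are Gaussians that differ by the shift $(e,e)$ in the last two components. By convexity of relative entropy,
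\[
\KL(P\,\|\,P_0)\le\frac{\epsilon^2}2\left(\frac2h+\frac1{\nu^2}\right).
\]
The Gaussian vector $\zeta$ has covariance $\sigma^2(1+2\sigma^2/h)I$ and is uncorrelated with $\sigma Z+B_1$. It is therefore independent of $(S-e,T-e)=(AX+\sigma Z+B_1+B_2,\ \nu G)$. By the chain rule, $\KL(P\,\|\,P_0)$ bounds the expected divergence of the conditional law of $\zeta$ given $(S,T)$ from the law of $\zeta$. Now~\eqref{eq:mean}, together with $h\ge\alpha$ and $\sigma^2/\alpha=\beta/(1-\beta)$, yields
\begin{equation}\label{eq:second}
\norm{\E[\zeta\mid S,T]}_{L^2}^2\le\epsilon^2\left(1+\frac{2\sigma^2}h\right)\left(\frac{2\sigma^2}h+\frac{\sigma^2}{\nu^2}\right)\le\frac{2\beta(1+\beta)^2}{(1-\beta)^2}\,\epsilon^2.
\end{equation}
The function $\sqrt{6-2\beta}+\sqrt2(1+\beta)$ is increasing on $[0,1]$, so it is at most $2+2\sqrt2<4.9$. Thus~\eqref{eq:first} and~\eqref{eq:second} give (c).
\end{proof}

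\subsection{A fixed signal distribution and attack}

We may assume that $b=R^*(0,\epsilon)$ is finite. Choose $\eta>0$ so small that
\begin{equation}\label{eq:eta}
1+2\eta+9.8(1+\eta)\frac{\sqrt\beta}{1-\beta}\le\kappa(\beta),
\end{equation}
and set $\epsilon_1=(1+\eta)\epsilon$. The slack will absorb a discretization. Let $H(x)$ be the bound claimed in Theorem~\ref{thm:pointwise}. That is, $H(x)=J_{\sigma_w}(f,x)+\kappa(\beta)^2b$ for the Euclidean norm, and $H(x)=8J_{\sigma_w}(f,x)+2\kappa(\beta)^2b$ otherwise.

Let $K_0\subseteq K$ be a finite set on which $H$ is finite. Let $K_1\subseteq K$ be its convex hull, and let $K_2$ be the compact convex set of points within distance $\sqrt b+1$ of $K_1$.

\begin{lemma}\label{lem:bayes}
Let $(X,Z,e,Y)$ be as in Lemma~\ref{lem:key}, with $X\in K_0$ and with $\epsilon_1$ in place of $\epsilon$. Then
\[
\inf_{F\colon\reals^m\to K_2}\E\norm{F(Y)-X}^2\le\E H(X).
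\]
\end{lemma}

\begin{proof}
Take $S,T,\Delta,v$ from Lemma~\ref{lem:key}, and let $\bar X=\E[X\mid S,T]\in K_1$.

First we compare $\bar X$ with $X$. By (b), there is an independent Gaussian vector $G'$ such that $\hat X=f(S-T+G')$ satisfies $\E\norm{\hat X-X}^2=\E J_{\sigma_w}(f,X)$. Since $\bar X=\E[X\mid S,T,G']$, for the Euclidean norm we get
\begin{equation}\label{eq:hint}
\E\norm{\bar X-X}^2\le\E J_{\sigma_w}(f,X).
\end{equation}
For a general norm, Jensen's inequality gives $\E\norm{\hat X-\bar X}^2\le\E\norm{\hat X-X}^2$, so~\eqref{eq:hint} holds with a factor $4$ on the right.

Next we estimate $\bar X$ from $S$ alone. Fix $r\in(\sqrt b,\sqrt b+1)$ and an estimator $g$ with $\norm{g(Ax+e')-x}\le r$ for all $x\in K$ and $\norm{e'}_2\le\epsilon$. Let $p=p(S)$ be the Euclidean projection of $v(S)$ onto $AK_1$, and write $p=Ax'$ with $x'\in K_1$. Projection does not increase the distance to $A\bar X$, so (c) gives
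\[
\lambda:=\max\{1,\norm{A\bar X-p}_2/\epsilon\}\le1+\eta+\norm\Delta_2/\epsilon.
\]
The point $x''=x'+(\bar X-x')/\lambda$ lies in $K_1$, and $\norm{Ax''-p}_2\le\epsilon$. Hence $g(p)$ is within $r$ of both $x'$ and $x''$. Since $\bar X=\lambda x''-(\lambda-1)x'$, it follows that $\norm{g(p)-\bar X}\le(2\lambda-1)r$. By (c) and~\eqref{eq:eta},
\begin{equation}\label{eq:recover}
\E\norm{g(p(S))-\bar X}^2\le\kappa(\beta)^2r^2.
\end{equation}

Define $F(y)=\E_B\,g(p(y+B))$, which takes values in $K_2$. By (a) and Jensen's inequality, $\E\norm{F(Y)-X}^2\le\E\norm{g(p(S))-X}^2$. For the Euclidean norm, the right-hand side equals the sum of the left-hand sides of~\eqref{eq:hint} and~\eqref{eq:recover}, by orthogonality. For a general norm it is at most twice that sum. Letting $r\downarrow\sqrt b$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pointwise}}

We use Fan's minimax theorem~\cite{Fan} in the following form. Let $\mathcal F$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal P$ be a convex set. If the real function $\ell(F,P)$ is convex and continuous in $F$ and affine in $P$, then $\min_F\sup_P\ell=\sup_P\min_F\ell$.

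Let $\Gamma\subset\reals^m$ be a lattice with covering radius at most $\eta\epsilon$. For $F\colon\Gamma\to\reals^n$, define
\[
\tilde R(F,x)=\E\max\{\norm{F(y)-x}^2:y\in\Gamma,\ \norm{y-Ax-\sigma z}_2\le\epsilon_1\}.
\]
If we extend $F$ to $\reals^m$ by rounding to a nearest lattice point, then $R_\epsilon(F,x)\le\tilde R(F,x)$. It therefore suffices to show that the sets
\[
\mathcal F_x=\{F\in(\reals^n)^\Gamma:\tilde R(F,x)\le H(x)\},\qquad x\in K,\ H(x)<\infty,
\]
have a common element.

Each $\mathcal F_x$ is closed in the product topology by Fatou's lemma. It is also bounded in each coordinate, because each lattice point is within $\epsilon_1$ of $Ax+\sigma z$ with positive probability. Hence $\mathcal F_x$ is compact, and it suffices to find a common element for $x$ in a finite set $K_0$.

Let $\mathcal F=K_2^\Gamma$, with $K_2$ as above. Let $\mathcal P$ be the convex set of laws of triples $(X,Z,Y)\in K_0\times\reals^m\times\Gamma$ for which $Z$ is standard Gaussian given $X$ and $\norm{Y-AX-\sigma Z}_2\le\epsilon_1$ almost surely. Set
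\[
\ell(F,P)=\E_P\big[\norm{F(Y)-X}^2-H(X)\big].
\]
This function is convex in $F$, affine in $P$, and continuous in $F$ by dominated convergence. Lemma~\ref{lem:bayes} gives $\min_F\ell(F,P)\le0$ for each $P$. Hence a single $F$ satisfies $\ell(F,P)\le0$ for all $P$. Taking $X=x$, and letting $Y$ be a maximizer in the definition of $\tilde R(F,x)$, shows that $F\in\mathcal F_x$ for each $x\in K_0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We first record elementary properties of the risks. For $w\sim\Normal(0,I)$, a vector $s$, and a function $\phi\ge0$, a change of measure and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:shift}
\big(\E\,\phi(w+s)\big)^2\le\exp(\norm s_2^2)\,\E\,\phi(w)^2.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $K$ be star-shaped. For any error norm, the following statements hold for $R^*$, and also with $L^*$ in place of $R^*$.
\begin{enumerate}
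\item[(i)] $R^*(\sigma,\epsilon)$ is nondecreasing in $\sigma\ge0$ and in $\epsilon\ge0$.
\item[(ii)] $R^*(c\sigma,c\epsilon)\le c^2R^*(\sigma,\epsilon)$ for $c\ge1$.
\item[(iii)] $R^*(\sigma,\epsilon)\le3R^*(\sqrt{\sigma^2+\epsilon^2},0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f_s(y)=\E f(y+sw)$ where this expectation exists, and $f_s(y)=0$ elsewhere. By Jensen's inequality, the robust risk of $f_s$ at noise level $\sigma$ is at most that of $f$ at level $\sqrt{\sigma^2+s^2}$. This gives (i), as monotonicity in $\epsilon$ is clear. For (ii), translate $K$ so that $x_0=0$, and use the estimator $cf(y/c)$ and the fact that $x/c\in K$. For (iii) with $\epsilon>0$, inequality~\eqref{eq:shift} gives
\[
\norm{f_\epsilon(y+e)-x}^2\le\exp(1)\,\E\norm{f(y+\epsilon w)-x}^2\qquad\text{whenever }\norm e_2\le\epsilon.
\]
The same arguments apply to each functional $\ip\theta x$.
\end{proof}

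The lower bound in~\eqref{eq:main} is Lemma~\ref{lem:basic}(i). It also holds when the supremum over $e$ is outside the expectation, since $\norm{f_\sigma(Ax+e)-x}^2\le\E\norm{f(Ax+e+\sigma z)-x}^2$ for each fixed $e$.

For the upper bound, fix $\beta$ and choose $\sigma_w$ such that $\tau=\sigma/\beta$. By Lemma~\ref{lem:basic}(ii),
\[
\inf_f\sup_{x\in K}J_{\sigma_w}(f,x)=R^*(\sigma/\beta,0)\le a/\beta^2.
\]
Theorem~\ref{thm:pointwise} now gives~\eqref{eq:main}.

The choice $\beta=1/6$ has $\kappa(\beta)<6$, and gives the constants $36$ and $288$. Next, $\kappa(\beta)\le10/(1-\beta)$, and
\[
\inf_{0<\beta<1}\left\{\frac a{\beta^2}+\frac{100b}{(1-\beta)^2}\right\}=\big(a^{1/3}+(100b)^{1/3}\big)^3.
\]
This gives the cube-root inequality, and with it the limit for $a/b\to\infty$. For $a/b\to0$, the choice $\beta=(a/b)^{2/5}$ gives $R^*(\sigma,\epsilon)\le b\,(1+O((a/b)^{1/5}))$. \qed

\section{Proofs for star-shaped signal classes}

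The Gaussian isoperimetric inequality~\cite{Borell} implies that if a set has standard Gaussian measure at least $1/2$, then its $t$-neighborhood has measure at least $1-\exp(-t^2/2)$. Consequently, for any Borel function $\phi$ and $s,t>0$,
\begin{equation}\label{eq:iso}
\PP\Big(\sup_{\norm e_2\le\epsilon+t}\phi(sz+e)\le r\Big)\ge\frac12
\quad\Longrightarrow\quad
\PP\Big(\sup_{\norm e_2\le\epsilon}\phi(sz+e)>r\Big)\le\exp\Big(-\frac{t^2}{2s^2}\Big).
\end{equation}

We may assume that $0<R^*(\sigma,0)<\infty$. If this risk is zero then $K$ is a single point, and if it is infinite there is nothing to prove. By Lemma~\ref{lem:basic}, $\Psi$ is nondecreasing and satisfies
\begin{equation}\label{eq:psi}
\Psi(c\epsilon)\le c^2\Psi(\epsilon)\quad(c\ge1),\qquad\Psi(\sigma)\le6\Psi(0).
\end{equation}
Since $L^*\le R^*$, it follows that $\Psi$ is positive and finite everywhere.

\subsection{An estimator for one perturbation level}

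\begin{lemma}\label{lem:list}
For each $\epsilon\ge\sigma$ there is an estimator $F$ such that, for all $x\in K$,
\[
\PP\Big(\sup_{\norm e_2\le\epsilon}\norm{F(Ax+\sigma z+e)-x}\le380\sqrt{\Psi(\epsilon)}\Big)\ge\frac12.
\]
\end{lemma}

\begin{proof}
Set $k=\epsilon^2/\sigma^2\ge1$, $N=\lceil16\exp(k)\rceil\le17\exp(k)$, and $r=20\sqrt{\Psi(\epsilon)}$.

\emph{Components.} We have $R^*(\sqrt3\sigma,0)\le3\Psi(\epsilon)<r^2/100$. By Markov's inequality there is an $f$ with
\begin{equation}\label{eq:f}
\PP\big(\norm{f(Ax+\sqrt3\sigma z)-x}>r\big)\le0.01\qquad\text{for all }x\in K.
\end{equation}
Let $\Theta$ be a finite ordered $1/2$-net of the dual unit ball. For $c,c'\in\reals^n$, let $\theta(c,c')$ be the first $\theta\in\Theta$ with $|\ip\theta{c-c'}|\ge\norm{c-c'}/2$.

We have $L^*(\sqrt2\sigma,13\epsilon)\le169\Psi(\epsilon)<r^2/2$. By Markov's inequality and~\eqref{eq:iso} with $t=12\epsilon$, there are scalar estimators $g_\theta$, $\theta\in\Theta$, with
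\begin{equation}\label{eq:g}
\PP\Big(\sup_{\norm e_2\le\epsilon}|g_\theta(Ax+\sqrt2\sigma z+e)-\ip\theta x|>r\Big)\le\exp(-36k)\qquad\text{for all }x\in K.
\end{equation}

\emph{A randomized estimator.} On input $y$, draw independent standard Gaussian vectors $w,w_1,\dots,w_N$, and compute
\[
c_i=f(y+\sigma w+\sigma w_i),\qquad\theta_{ij}=\theta(c_i,c_j),\qquad s_i=\max_{j\ne i}\big|\ip{\theta_{ij}}{c_i}-g_{\theta_{ij}}(y-\sigma w)\big|.
\]
Output the first candidate $\hat c(y)$ with the smallest score $s_i$.

Suppose that some $c_i$ is within $r$ of $x$, and that every $g_{\theta_{jl}}(y-\sigma w)$ with $j\neq l$ is within $r$ of $\ip{\theta_{jl}}x$. Then $c_i$ and $\hat c$ both have score at most $2r$. Using the functional assigned to this pair gives $\norm{\hat c-c_i}/2\le4r$. Hence $\norm{\hat c-x}\le9r$.

\emph{Probability of failure.} Fix $x\in K$. The vectors $u=Ax+\sigma(z+w)$ and $v=Ax+\sigma(z-w)$ are independent, each with law $\Normal(Ax,2\sigma^2I)$. We condition on $z$, take any $e$ with $\norm e_2\le\epsilon$, and consider the input $y=Ax+\sigma z+e$.

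Let $\pi(u)=\PP_{w_1}(\norm{f(u+\sigma w_1)-x}\le r)$. By~\eqref{eq:shift}, $\pi(u+e)\ge\exp(-k)\pi(u)^2$. The conditional probability that no candidate is within $r$ of $x$ is therefore at most
\[
\PP(\pi(u)<1/2\mid z)+\big(1-\exp(-k)/4\big)^N\le\PP(\pi(u)<1/2\mid z)+\exp(-4).
\]
By~\eqref{eq:f} and Markov's inequality, $\PP(\pi(u)<1/2)\le0.02$.

Next, let $\mathcal B$ be the set of $(z,w,w_1,w_2)$ for which
\[
\sup_{\norm{e'}_2\le\epsilon}|g_\theta(v+e')-\ip\theta x|>r,\qquad\text{where }\theta=\theta\big(f(u+\sigma w_1),f(u+\sigma w_2)\big).
\]
Unconditionally, this $\theta$ is independent of $v$, so~\eqref{eq:g} gives $\PP(\mathcal B)\le\exp(-36k)$. If the scalar estimate for a pair $(i,j)$ fails on input $y$, then $(z,w,w_i+e/\sigma,w_j+e/\sigma)\in\mathcal B$. By~\eqref{eq:shift}, this has conditional probability at most $\exp(k)\PP(\mathcal B\mid z)^{1/2}$.

Altogether, $\PP(\norm{\hat c(y)-x}>9r\mid z)$ is at most
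\[
\delta(z)=\PP(\pi(u)<1/2\mid z)+\exp(-4)+N^2\exp(k)\,\PP(\mathcal B\mid z)^{1/2}.
\]
This bound does not depend on $e$. Since $\E\,\delta(z)\le0.02+\exp(-4)+289\exp(-15k)<0.04$, we have $\delta(z)<1/2$ with probability at least $1/2$.

\emph{Derandomization.} Fix a dense sequence in $\reals^n$. Let $F(y)$ be its first element $q$ with $\PP(\norm{\hat c(y)-q}\le10r)>1/2$, and let $F(y)=0$ if there is none. This is a Borel map. If $\delta(z)<1/2$, then for every admissible $e$ such a $q$ exists. The ball of radius $10r$ around $q$ and the ball of radius $9r$ around $x$ both contain $\hat c(y)$ with probability above $1/2$, so they intersect. Thus $\norm{F(y)-x}\le19r$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:star}}

The lower bound holds because both terms of $\Psi(\epsilon)$ are at most $R^*(\sigma,\epsilon)$.

For $j\ge0$, let $\epsilon_j=2^j\sigma$ and $\rho_j=380\sqrt{\Psi(2\epsilon_j)}$, and let $F_j$ be the estimator of Lemma~\ref{lem:list} for level $2\epsilon_j$. By~\eqref{eq:psi}, $\rho_j\le\rho_{j+1}\le2\rho_j$. Let $\hat\jmath(y)$ be the smallest $j$ such that
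\[
\norm{F_j(y)-F_i(y)}\le2\rho_i\qquad\text{for all }i\ge j.
\]
Set $F(y)=F_{\hat\jmath(y)}(y)$, and $F(y)=0$ if there is no such $j$.

Fix $x\in K$. By~\eqref{eq:iso}, the event
\[
\mathcal E_j=\Big\{\sup_{\norm e_2\le\epsilon_j}\norm{F_j(Ax+\sigma z+e)-x}>\rho_j\Big\}
\]
has probability at most $\exp(-4^j/2)$. Given $\epsilon\ge0$, let $j_0$ be the smallest $j$ with $\epsilon_j\ge\epsilon$. Let $j_1=j_1(z)$ be the smallest $j\ge j_0$ such that no $\mathcal E_i$ with $i\ge j$ occurs. It is almost surely finite. For every $\norm e_2\le\epsilon$ we have $\hat\jmath\le j_1$, and hence
\[
\norm{F(Ax+\sigma z+e)-x}\le3\rho_{j_1}\le3\cdot2^{j_1-j_0}\rho_{j_0}.
\]
For $l\ge1$, the event $j_1=j_0+l$ implies $\mathcal E_{j_0+l-1}$. Therefore
\[
\E\,4^{j_1-j_0}\le1+\sum_{l\ge1}4^l\exp(-4^{l-1}/2)<6.
\]
Finally, $2\epsilon_{j_0}\le\max(2\sigma,4\epsilon)$, so~\eqref{eq:psi} gives $\Psi(2\epsilon_{j_0})\le24\Psi(\epsilon)$. Thus $R_\epsilon(F,x)\le54\rho_{j_0}^2\le C\Psi(\epsilon)$. \qed

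\subsection{Proof of Corollary~\ref{cor:two}}

Let $s=\sqrt{\sigma^2+\epsilon^2}$. The upper bound follows from Theorem~\ref{thm:star} and from $L^*(\sigma,\epsilon)\le3L^*(s,0)$, which is Lemma~\ref{lem:basic}(iii). In terms of the construction, each $g_\theta$ is a Gaussian average of a scalar estimator with near-minimal jittering risk.

For the lower bound it suffices to show $L^*(s,0)\le4R^*(\sigma,\epsilon)$. If $\epsilon\le\sigma$, then $L^*(s,0)\le2R^*(\sigma,0)$. If $\epsilon>\sigma$, then
\[
L^*(s,0)\le\omega(s)^2\le\omega(2\epsilon)^2\le4R^*(0,\epsilon).
\]
The first inequality is essentially due to Donoho~\cite{Donoho}, and we include a proof. Fix $\norm\theta_*\le1$ and $r>\omega(s)$. The convex set
\[
\{(\ip\theta h,Ah+v):h\in K-K,\ \norm v_2\le s\}
\]
does not contain $(r,0)$. By separation there is $(c,q)\ne0$ with $c\ip\theta h-\ip q{Ah}+s\norm q_2\le cr$ for all $h\in K-K$. Taking $h=0$ shows that $c>0$, and we normalize to $c=1$. For any $x_0\in K$, the estimator $\ip\theta{x_0}+\ip q{y-Ax_0}$ then has absolute bias at most $r-s\norm q_2$ and standard deviation $s\norm q_2$. Its risk is at most $r^2$. \qed

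\section{Proofs for the examples}

\subsection{Proof of Proposition~\ref{prop:exponent}}

We take $\sigma=1$ and rescale at the end. The parameter $\gamma$ is fixed, $N\to\infty$, and $M$ is sufficiently large in terms of $N$. Set
\[
s=\frac{\sqrt{2\log N}}{1-\gamma},\qquad t^2=\frac{6s^2}\gamma,\qquad\epsilon=2\gamma s,
\]
and define the compact convex set
\[
K=\Big\{(sp,u_1,\dots,u_N):p\in\reals_+^N,\ \sum_ip_i=1,\ u_i\in\reals^M,\ \norm{u_i}_2\le tp_i\Big\}.
\]
Write $y_1,\dots,y_N$ for the first block of the measurement, $y_{jl}$ for the coordinates that measure $u_j$, and $\delta_j$ for the standard basis vectors of $\reals^N$. We use that the maximum of $N$ independent standard Gaussians is $(1-\gamma+o(1))s$ in probability.

\paragraph{Perturbation only.}
The identity estimator gives $R^*(0,\epsilon)\le\epsilon^2\le\gamma^3t^2$.

\paragraph{Noise only.}
Use the estimate $(s\delta_{\hat\imath},0,\dots,0)$, where $\hat\imath$ maximizes $y_j$. Let $q=1-\max_ip_i$. Since $\norm p_2^2\le1-q$, the loss is at most
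\[
s^2\norm{p-\delta_{\hat\imath}}_2^2+t^2(1-q).
\]
If $q\ge\gamma/3$, this is at most $2s^2+t^2(1-\gamma/3)=t^2$. If $q<\gamma/3$, the largest entry of $sp$ exceeds all others by at least $(1-2\gamma/3)s$. Then $\hat\imath$ is its index with probability $1-o(1)$, uniformly in $p$. On that event the loss is at most $2s^2q^2+t^2(1-q)\le t^2$, and it is always at most $2s^2+t^2$. Hence $R^*(1,0)\le(1+o(1))t^2$.

\paragraph{Noise and perturbation.}
Draw an index $i$ uniformly and set $p=\delta_i$. Let $u_i$ have independent uniform entries $\pm t/\sqrt M$, and let the other $u_j$ be zero. The adversary subtracts $\epsilon$ from $y_i$, which leaves the mean $\mu=(1-2\gamma)s>0$. The posterior probability of index $j$ is
\[
\pi_j\propto\exp(\mu y_j)\prod_{l=1}^M\cosh\big(ty_{jl}/\sqrt M\big).
\]
For fixed $N$ and $M\to\infty$, each of the $N$ products tends to $\exp(t^2/2)$ in probability. This follows from $\log\cosh u=u^2/2+O(u^4)$ and the law of large numbers. Moreover, $\max_{j\ne i}y_j-y_i=(\gamma+o(1))s$ in probability. Hence $\E\pi_i\to0$, and the Bayes risk for the first block is
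\[
s^2(1-\E\norm\pi_2^2)=s^2(1-\E\pi_i)=(1-o(1))s^2.
\]
Even if $i$ is revealed, each sign in $u_i$ is observed at signal-to-noise ratio $t^2/M\to0$. The Bayes risk for the remaining blocks is therefore at least $(1-o(1))t^2$. Thus $R^*(1,\epsilon)\ge(1+\gamma/6-o(1))t^2$.

Dividing $K$, $\sigma$, and $\epsilon$ by $\max\{t,R^*(1,0)^{1/2}\}$ proves the claim for large $N$. \qed

\subsection{Proof of Proposition~\ref{prop:cone}}

\paragraph{Perturbation only.}
The estimate $(y,m^{1/4}\norm y_2)$ has squared error at most $(1+\sqrt m)\epsilon^2\le2m$.

\paragraph{Noise only.}
Let $Q=\norm y_2^2-m$ and $q=\norm u_2^2$, so that $\E(Q-q)^2=2m+4q$. We have
\[
\big(\sqrt{Q_+}-\sqrt q\big)^2\le\min\{|Q-q|,\ (Q-q)^2/q\}.
\]
Using the first bound for $q\le\sqrt m$ and the second otherwise gives $\E(\sqrt{Q_+}-\sqrt q)^2\le6\sqrt m$. The estimate $(y,m^{1/4}\sqrt{Q_+})$ therefore has risk at most $7m$.

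\paragraph{Noise and perturbation.}
Let $s^2=m^{-1/4}$ and $D=m^{5/8}/2$, and compare two scenarios. In the first, $x=0$ and $e=(\sqrt{1+s^2}-1)z$. This perturbation is admissible when $\norm z_2\le2\sqrt m$, which has probability $1-o(1)$. In the second, $u\sim\Normal(0,s^2I)$ and $e=0$. Here the last coordinate of $x$ is at least $D$ with probability $1-o(1)$.

In both scenarios the input has law $\Normal(0,(1+s^2)I)$. Let $p$ be the probability, under this law, that the last coordinate of a given estimate exceeds $D/2$. The robust risk at $x=0$ is at least $(p-o(1))D^2/4$. The average risk in the second scenario is at least $(1-p-o(1))D^2/4$. Hence $R^*(1,\epsilon)\ge(1-o(1))D^2/8=(1-o(1))m^{5/4}/32$. \qed

\end{document}
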